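# Infinitely Divisible Noise in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

When a sum is computed by secure aggregation, the noise that makes it differentially private must be assembled from independent shares, one per user. This calls for *infinitely divisible* noise. For a single real number, the restriction is known to cost only a constant factor in error. For vectors, the best known noise is shaped by the geometry of the query, and no general way of dividing it was known.

We show that for every symmetric convex sensitivity set in $\mathbb R^d$, every error norm and every $\varepsilon>0$, some infinitely divisible $\varepsilon$-differentially private noise has error within a factor $O(\log d)$ of the best central mechanism. The factor is $O(\sqrt{\log d})$ for Euclidean error, and constant if in addition the inputs are clipped in an $\ell_q$ norm. We also show that divisibility is not free. In the low privacy regime we determine its cost up to universal constants, for every sensitivity set and every norm, and the worst case is $\Theta(\sqrt{\log d})$. For $d$ bounded sums with $\ell_\infty$ error the cost is $\Theta(\sqrt{\log d})$ at every $\varepsilon$.

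## 1 Introduction

*Differential privacy* (Dwork et al., 2006) limits what the output of a computation reveals about any one person, and is usually obtained by having a trusted curator add noise. In *federated learning* there is no curator. Each user holds a vector, such as a model update, and secure aggregation (Bonawitz et al., 2017) reveals only the sum of what the users submit. If the noise distribution is *infinitely divisible*, any number of users can generate it together by adding i.i.d. shares to their inputs (Goryczka and Xiong, 2017).

Pagh and Stausholm (2022) asked how accurate such noise can be. For a real-valued query they constructed the Arete distribution, whose error decreases exponentially in $\varepsilon$. Harrison and Manurangsi (2025) then matched the optimal mean squared error up to a constant factor. Both results are one-dimensional, and scalar noise can be a poor fit for a vector. Consider $d$ random $\pm1$ queries on a universe of size $d^2$. Laplace noise on the answers, or on the histogram, has Euclidean error $\Theta(d^{3/2}/\varepsilon)$, whereas a curator achieves $O(d\sqrt{\log d}/\varepsilon)$ (Hardt and Talwar, 2010).

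In this paper we bound the cost of divisibility for all vector queries, and show that it can grow with the dimension.

**Setting.** Let $K\subset\mathbb R^d$ be an origin-symmetric convex body containing the changes that one user can cause in the query. A random vector $Z$ is *$\varepsilon$-private for* a set $T$ if
$$\Pr[Z\pm v\in A]\le e^{\varepsilon}\Pr[Z\in A]\qquad\text{for all }v\in T\text{ and all Borel sets }A. \tag{1}$$
Adding noise that is $\varepsilon$-private for $K$ is $\varepsilon$-differentially private.

Fix a norm $\|\cdot\|$ with unit ball $B$, fix $p\in\{1,2\}$, and put $\operatorname{err}(Z)=(\mathrm E\|Z\|^p)^{1/p}$. Let $\mathrm{OPT}$ be the infimum of $\operatorname{err}(Z)$ over all $Z$ that are $\varepsilon$-private for $K$. Let $\mathrm{DIV}$ be the same infimum over infinitely divisible $Z$. We call $\mathrm{DIV}/\mathrm{OPT}$ the *price of divisibility*.

Throughout, $G$ is a standard Gaussian vector and $|A|$ is the volume of $A$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, which do not depend on $d$, $K$, $B$ or $\varepsilon$.

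### The Massif Distribution

Our noise consists of a Gaussian core and thin ridges that leave it in many directions. We call it a *Massif* distribution.

**Definition 1 (Massif distribution, informal).** A Massif distribution is the law of $\Sigma^{1/2}G+\sum_j\xi_ju_j$, where the $u_j$ are fixed vectors and the $\xi_j$ are independent, infinitely divisible real variables.

The main example of $\xi_j$ is the *ridge variable* $R(\lambda)$, a sum of $\mathrm{Poisson}(\lambda)$ many independent Laplace variables of scale 4. In Section 3.2 we show:

**Lemma 2.** *Let $\Sigma$ be positive definite, and let $u_1,u_2,\dots$ satisfy $u_j^{\top}\Sigma^{-1}u_j\le 1/(16\ln(j+2))$. Let $Y=\Sigma^{1/2}G+\sum_jR_ju_j$ with independent $R_j\sim R((j+2)^{-2})$. Then for every $\varepsilon>0$, the vector $Y/\varepsilon$ is $\varepsilon$-private for the closed convex hull of $\{\pm u_j\}$. Moreover, $\operatorname{err}(Y)\lesssim\mathrm E\|\Sigma^{1/2}G\|$.*

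The intuition is that Gaussian noise violates (1) only far out in its tail. A rare Laplace jump along $u_j$ repairs the tail in that direction. The privacy constraint is convex in the shift, so the convex hull of the repaired directions is protected too. The expected total number of jumps is less than one.

### Main Results

A body is *unconditional* if it is invariant under sign changes of the coordinates, as all $\ell_q$ balls are.

**Theorem 3.** *For every $K$, every norm and every $\varepsilon>0$, some Massif distribution is $\varepsilon$-private for $K$ and has error $\lesssim\Lambda\cdot\mathrm{OPT}$, where*

- *(a) $\Lambda=\ln(d+1)$ in general;*
- *(b) $\Lambda=\sqrt{\ln(d+1)}$ if the norm is Euclidean;*
- *(c) $\Lambda=1$ if $K$ is unconditional and the norm is $\ell_q$ with $1\le q\le2$;*
- *(d) $\Lambda=\sqrt{\min\{q,\ln(d+1)\}}$ if the norm is $\ell_q$ with $2\le q\le\infty$ and $K$ is a multiple of $B$.*

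The same $\varepsilon$ appears on both sides of the comparison. This matters because the error can depend exponentially on $\varepsilon$.

The second result uses two quantities:
$$g(B)=\inf_{\det\Sigma=|B|^2}\mathrm E\|\Sigma^{1/2}G\|,\qquad t=\left(\frac{e^{-\varepsilon}}{|B|}\int_K\|x\|^p\,dx\right)^{1/(d+p)}.$$
Up to a constant, $g(B)$ is the least expected norm of a Gaussian with the same entropy as the uniform distribution on $B$. It satisfies $1\lesssim g(B)\lesssim\sqrt{\ln(d+1)}$, and the Euclidean ball and the cube attain the two extremes (Lemma 16).

**Theorem 4.** *For every $K$, every norm and every $\varepsilon>0$,*
$$\mathrm{OPT}\gtrsim t\qquad\text{and}\qquad\mathrm{DIV}\gtrsim g(B)\,t.$$
*The second bound holds for any $\varepsilon$-private noise that is a sum of $m\ge8d$ i.i.d. shares. Moreover, there is a universal constant $C_0$ such that $\mathrm{OPT}\asymp t$ if $C_0tB\subset K$, and $\mathrm{DIV}\asymp g(B)\,t$ if $C_0g(B)tB\subset K$.*

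The two inclusions hold for all large $\varepsilon$. They describe the low privacy regime, in which the error is smaller than the sensitivity in every direction. There the price of divisibility is $\Theta(g(B))$, whatever $K$ is. For $\ell_q$ balls we obtain the price at every privacy level.

**Corollary 5.** *If $K=B$ is the unit ball of $\ell_q^d$, $1\le q\le\infty$, then for every $\varepsilon>0$,*
$$\mathrm{DIV}/\mathrm{OPT}\asymp\sqrt{\min\{q,\ln(d+1)\}}.$$

For example, take $d$ sums of values in $[-1,1]$ and $\varepsilon\le d$. A curator achieves maximum error $\Theta(d/\varepsilon)$, while the best infinitely divisible noise has maximum error $\Theta(d\sqrt{\log d}/\varepsilon)$.

Theorem 3 also gives a comparison with mechanisms that do not add noise. Suppose each user holds a vector in $K$, and two inputs are neighbors if they differ by replacing one vector with $0$.

**Definition 6 (The Massif mechanism).** Each of $n$ users adds to their vector an independent $n$-th share of the distribution in Theorem 3. The sum of the results is released.

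**Corollary 7.** *The Massif mechanism is $\varepsilon$-differentially private. If some $\varepsilon$-differentially private central mechanism estimates the sum with error at most $r$ on all inputs of all sizes, then the Massif mechanism has error $\lesssim\Lambda r$.*

**Discussion of the Remaining Gap.** The worst-case price is $\Theta(\sqrt{\log d})$ in the low privacy regime. For small $\varepsilon$ and arbitrary $K$ we only place it between $\sqrt{\log d}$ and $\log d$, and for Euclidean error between $1$ and $\sqrt{\log d}$. Theorem 3 is an existence result. Appendix A gives an explicit version for queries on a finite universe.

## 2 Related Works

Geng and Viswanath (2016) found the optimal noise for one real-valued query, the Staircase distribution. Geng et al. (2015) and Kulesza et al. (2025) studied multidimensional versions. Hardt and Talwar (2010) introduced the $K$-norm mechanism, with density proportional to $e^{-\varepsilon\|x\|_K}$, and proved volume lower bounds. Bhaskara et al. (2012) and Nikolov et al. (2013) continued this line. Steinke and Ullman (2016) obtained maximum error $O(d/\varepsilon)$ for bounded sums. These works assume a curator. The statements about $\mathrm{OPT}$ in Theorem 4 are volume arguments in this tradition, and the new content of that theorem concerns $\mathrm{DIV}$.

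The closest works on divisible noise are Pagh and Stausholm (2022) and Harrison and Manurangsi (2025). The latter place a discrete Laplace variable on each point of a grid and fill the gaps with a second noise. Our Lemma 11 is their grid construction applied to a net in $\mathbb R^d$. Gaussian and Skellam noise (Agarwal et al., 2021) are divisible in any dimension but do not give pure privacy. Pathegama et al. (2026) reach the central optimum with correlated shares, whereas our shares are independent. We know of no earlier general upper bound for divisible noise under pure privacy, and of no earlier unbounded separation from central noise.

We use several results from convex geometry, stated in Appendix B. The main ones are Talagrand's convex hull theorem, the existence of convex Cheeger sets, and the recent sharp comparison of log-concave and Gaussian vectors. We also borrow three ideas. The heat flow step in Lemma 13 is from Bizeul (2026), who used it with two equal bodies. The use of a set of nearly minimal growth in Lemma 12 follows Petridis (2012). The covariance in Lemma 15 is a regularized M-estimator of scatter (Maronna, 1976).

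## 3 The Massif Distribution

We use the elementary facts (P1)–(P3) about privacy listed in Appendix B.

**Definition 8 (The Massif distribution).** Let $\Sigma$ be positive semidefinite and let $(u_j)$ be a finite or countable family of vectors. Let $\xi_j$ be symmetric, infinitely divisible real variables, independent of each other and of $G$, with $\sum_j\mathrm E\|\xi_ju_j\|<\infty$. The law of $\Sigma^{1/2}G+\sum_j\xi_ju_j$ is a *Massif distribution*.

Such a distribution is symmetric and infinitely divisible. An $n$-th share is $(\Sigma/n)^{1/2}G+\sum_j\xi_j'u_j$, where $\xi_j'$ is a symmetric $n$-th share of $\xi_j$. This series converges because $\mathrm E|\xi_j'|\le\mathrm E|\xi_j|$. The class is closed under scaling and under independent sums. We only use ridge, Laplace and discrete Laplace variables, and an $n$-th share of $R(\lambda)$ is $R(\lambda/n)$.

### 3.1 A Single Ridge

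**Lemma 9.** *Let $\sigma\ge4$ and $\lambda=e^{-\sigma^2/8}$. Let $\zeta\sim N(0,\sigma^2)$ and $R\sim R(\lambda)$ be independent. The density $f$ of $\zeta+R$ satisfies $|f'|\le f$. Hence $\zeta+R$ is $|s|$-private for the shift $s$, for every real $s$.*

The proof is a direct calculation, given in Appendix C.1.

### 3.2 Properties of the Massif Distribution

**Proof of Lemma 2.** Put $\sigma_j^2=16\ln(j+2)$. Then $\sigma_j\ge4$ and $e^{-\sigma_j^2/8}=(j+2)^{-2}$. The hypothesis says that $\Sigma\succeq\sigma_j^2u_ju_j^{\top}$. So for each fixed $j$, the vector $\Sigma^{1/2}G$ is distributed as $\zeta_ju_j$ plus an independent centered Gaussian, where $\zeta_j\sim N(0,\sigma_j^2)$. Thus $Y$ is distributed as $(\zeta_j+R_j)u_j$ plus an independent vector.

By Lemma 9 and (P1), $Y$ is $|s|$-private for $su_j$, for every $j$ and $s$. By (P2), $Y$ is $\varepsilon$-private for every finite sum $\varepsilon\sum_ja_ju_j$ with $\sum_j|a_j|\le1$. Since $Y$ has a density, translation is continuous in total variation, and privacy passes to the closure.

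For the error, the same decomposition and Jensen's inequality give
$$\|u_j\|\le\mathrm E\|\zeta_ju_j\|\le\mathrm E\|\Sigma^{1/2}G\|.$$
The rates $(j+2)^{-2}$ sum to less than one, so $\sum_j|R_j|$ has second moment $\lesssim1$. Finally, the first and second moments of the norm of a Gaussian vector are comparable. ∎

For a symmetric convex body $Q$, let $h_Q(x)=\max_{v\in Q}\langle v,x\rangle$ and
$$\Gamma(Q)=\inf_{\Sigma\succ0}\ \mathrm E\|\Sigma^{1/2}G\|\cdot\mathrm E\,h_Q(\Sigma^{-1/2}G).$$

**Corollary 10.** *For every $\eta>0$, some Massif distribution is $\eta$-private for $Q$ and has error $\lesssim\Gamma(Q)/\eta$.*

**Proof.** Fix $\Sigma$ and put $w=\mathrm E\,h_Q(\Sigma^{-1/2}G)$. Apply Theorem B.1 to $\Sigma^{-1/2}Q$. This gives vectors $u_j$ whose closed symmetric convex hull contains $Q$, with $u_j^{\top}\Sigma^{-1}u_j\le Cw^2/\ln(j+2)$. Now use Lemma 2 with covariance $16Cw^2\Sigma$. ∎

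For large $\varepsilon$ it is cheaper to protect long shifts by discrete jumps.

**Lemma 11.** *Let $N\subset\mathbb R^d$ be finite, $\eta\ge1$ and $r>0$. Suppose that $\sum_{v\in N}(r+\|v\|)^p\le400\,e^{\eta}r^p$. Then some Massif distribution is $\eta$-private for $N$ and has error $\lesssim r$.*

**Proof.** Take $\sum_{v\in N}\xi_vv$, where the $\xi_v$ are independent discrete Laplace variables: $\Pr[\xi_v=k]\propto e^{-\eta|k|}$ for $k\in\mathbb Z$. These are infinitely divisible, being differences of geometric variables. The term $\xi_vv$ is $\eta$-private for $v$, so (P1) gives privacy for $N$.

We have $\mathrm E|\xi_v|\le\mathrm E\xi_v^2\le6e^{-\eta}$ and $\sum_v\|v\|\le400e^{\eta}r$. Hence $\sum_v|\xi_v|\|v\|$ has mean $\lesssim r$. If $p=2$, its variance is at most $6e^{-\eta}\sum_v\|v\|^2\lesssim r^2$. ∎

We close the section by deriving Corollary 7 from Theorem 3.

**Proof of Corollary 7.** The shares add up to the distribution of Theorem 3, and neighboring sums differ by a vector in $K$. This gives privacy. The error bound follows because $\mathrm{OPT}\le r$ by Lemma 17 in Appendix C.3. ∎

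## 4 Proof of Main Theorems

Section 4.1 starts from arbitrary private noise and splits $K$ into a finite net and a small body, each with its own part of the privacy budget. Section 4.2 shows that divisible noise is, up to a constant, at least as large as a Gaussian of comparable peak density. Section 4.3 combines the pieces.

### 4.1 Bounds from an Arbitrary Private Distribution

Write $\operatorname{Per}_Q(D)=\int_{\partial D}h_Q(\mathbf n)$ for the anisotropic perimeter, where $\mathbf n$ is the outer unit normal (see Appendix B).

**Lemma 12.** *Let $Z$ be $\varepsilon$-private for $K$, with a continuous density and $\operatorname{err}(Z)\le1$. Put $Q=\frac12K\cap B$. There are a number $\beta\in[\ln2,\varepsilon+6]$, a finite set $N\subset K$ and a convex body $D\subset3B$ such that*
$$K\subset N+12Q,\qquad\sum_{v\in N}(1+\|v\|)^p\le400\,e^{\varepsilon-\beta},\qquad\operatorname{Per}_Q(D)\le2\beta|D|.$$

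**Proof.** Let $U$ be the interior of $2B$. Let $\kappa\ge1$ be the infimum of $|A+Q|/|A|$ over nonempty open $A\subset U$, and put $\beta=\ln(2\kappa)$.

*The net.* Let $N$ be a maximal subset of $K$ whose points are at distance more than $12$ from each other. Every $x\in K$ has some $v\in N$ with $x-v\in2K\cap12B\subset12Q$. This is the first claim.

Let $f$ be the density of $Z$, and put $A_s=\{f>s\}\cap U$. By Markov's inequality,
$$\int_0^\infty|A_s|\,ds=\Pr[\|Z\|<2]\ge\tfrac12.$$
Fix $s>0$ and consider the sets $v/2+A_s+Q$ for $v\in N$. They have the following properties.

- They are disjoint, because they lie in the balls $v/2+3B$.
- Each has volume at least $\kappa|A_s|$.
- On each of them $f>e^{-\varepsilon}s$, because $v/2+Q\subset K$.
- On the set indexed by $v$ we have $4+\|x\|\ge(1+\|v\|)/2$.

Therefore
$$25\ge\mathrm E(4+\|Z\|)^p=e^{-\varepsilon}\int_0^\infty\!\!\int_{\{f>e^{-\varepsilon}s\}}(4+\|x\|)^p\,dx\,ds\ge\frac{e^{-\varepsilon}\kappa}{8}\sum_{v\in N}(1+\|v\|)^p.$$
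This is the second claim. As $N$ is nonempty, it also gives $\beta\le\varepsilon+\ln400\le\varepsilon+6$.

*The body.* Choose a nonempty open $A\subset U$ with $|A+Q|\le e^{\beta}|A|$, and put $V(\tau)=|A+\tau Q|$. The function $\ln V$ is nondecreasing and grows by at most $\beta$ on $[0,1]$. So at some $\tau\in(0,1)$ the derivative exists and $V'(\tau)\le\beta V(\tau)$.

Let $E=A+\tau Q$, an open subset of $3B$. Define $\phi_\delta(x)=(1-\operatorname{dist}_Q(x,E)/\delta)_+$, where distance is measured in the norm with unit ball $Q$. Almost everywhere, $h_Q(\nabla\phi_\delta)\le1/\delta$, and $\nabla\phi_\delta$ vanishes outside $(E+\delta Q)\setminus E$. That set has volume $V(\tau+\delta)-V(\tau)$. Hence $\phi_\delta\to1_E$ in $L^1$ as $\delta\to0$, and lower semicontinuity gives
$$\operatorname{Per}_Q(E)\le V'(\tau)\le\beta|E|.$$
Theorem B.2, applied in the interior of $3B$, now supplies $D$. ∎

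**Lemma 13.** *Let $Q$ be a symmetric convex body, and let $D\subset3B$ be a convex body with $\operatorname{Per}_Q(D)\le2\beta|D|$. Let $\Lambda$ be as in any case of Theorem 3, with the assumption on $K$ made on $Q$ instead. Then for every $\eta>0$, some Massif distribution is $\eta$-private for $Q$ and has error $\lesssim\Lambda\beta/\eta$.*

**Proof.** Translate $D$ so that its barycenter is $0$. Now $D\subset6B$. Let $X$ be uniform on $D$, with covariance $\Sigma$. Let $\alpha\asymp\sqrt{\ln(d+1)}$ be the factor in Theorem B.3.

*Cases (a) and (b).* We claim that
$$w:=\mathrm E\,h_Q(\Sigma^{-1/2}G)\le4\alpha\beta. \tag{2}$$
Applying $\Sigma^{-1/2}$ to both $D$ and $Q$ preserves $\operatorname{Per}_Q(D)/|D|$, so in proving (2) we may assume $\Sigma=I$.

Put $u_s(x)=\mathrm E\,h_Q(x+\sqrt sG)$ and $F(s)=\mathrm E\,u_s(X)$. The gradient of $u_s$ is an average of gradients of $h_Q$, so it lies in $Q$. By the heat equation and the divergence theorem,
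$$F'(s)=\frac1{2|D|}\int_{\partial D}\langle\nabla u_s,\mathbf n\rangle\le\frac{\operatorname{Per}_Q(D)}{2|D|}\le\beta.$$
Jensen's inequality gives $F(s)\ge\sqrt s\,w$, and Theorem B.3 gives $F(0)\le\alpha w$. Thus $\sqrt s\,w\le\alpha w+\beta s$. Taking $s=4\alpha^2$ proves (2).

The other half of Theorem B.3 gives $\mathrm E\|\Sigma^{1/2}G\|\le\alpha\,\mathrm E\|X\|\le6\alpha$. For the Euclidean norm we have the better bound $\mathrm E\|\Sigma^{1/2}G\|\le(\mathrm E\|X\|^2)^{1/2}\le6$. In both cases $\Gamma(Q)\lesssim\Lambda\beta$, and Corollary 10 applies.

*Case (c).* Define $b_i>0$ by $1/b_i=|D|^{-1}\int_{\partial D}|\mathbf n_i|$. Since $Q$ is unconditional, every $v\in Q$ satisfies $\sum_i|v_i||\mathbf n_i|\le h_Q(\mathbf n)$. Integrating over $\partial D$ gives $\sum_i|v_i|/b_i\le2\beta$. So independent Laplace coordinates with scales $2\beta b_i/\eta$ are $\eta$-private for $Q$. As $q\le2$, Minkowski's inequality bounds their error by $2\sqrt2\,\beta\|b\|/\eta$.

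It remains to bound $\|b\|$. The integral $\int_{\partial D}|\mathbf n_i|$ is twice the area of the projection of $D$ along the $i$-th axis. It is therefore at least twice the area of every section orthogonal to that axis. So the density of $X_i$ is at most $1/(2b_i)$, which implies $\mathrm E|X_i|\ge b_i/2$. Hence $\|b\|\le2\,\mathrm E\|X\|\le12$.

*Case (d).* Write $Q=bB$. Since $D\subset6B$,
$$d|D|=\int_{\partial D}\langle x,\mathbf n\rangle\le6\operatorname{Per}_B(D)\le12\beta|D|/b.$$
So $b\le12\beta/d$. Let $q'$ be the exponent dual to $q$. Using the identity covariance and (4) from Appendix B,
$$\Gamma(Q)\le b\,\mathrm E\|G\|_q\,\mathrm E\|G\|_{q'}\lesssim bd\Lambda\lesssim\Lambda\beta.$$
Corollary 10 finishes the proof. ∎

### 4.2 Bounds on Density of Divisible Distributions

We first treat noise whose jumps are small compared with its covariance.

**Lemma 14.** *Let $W$ be the sum of a centered Gaussian vector and an independent compound Poisson vector with a finite symmetric jump measure $\mu$. Suppose that $W$ has covariance $\Sigma\succ0$ and that $\mu$ is supported on $\{x:x^{\top}\Sigma^{-1}x\le1\}$. Then $\mathrm E\|\Sigma^{1/2}G\|\le5\,\mathrm E\|W\|$ for every norm.*

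**Proof.** As the norm is arbitrary, we may assume $\Sigma=I$. Let $A$ be the covariance of the Gaussian part, so that $A+\int xx^{\top}\mu(dx)=I$. Let $(W_\tau)$ be the Lévy process with $W_1=W$, and let $\mathcal L$ be its generator.

For $s\ge1$ put $u_s(y)=\mathrm E\|y+\sqrt sG\|$, with Hessian $H_s$. This Hessian is the convolution of the $N(0,sI)$ density $\gamma_s$ with the distributional Hessian of the norm, which is a positive semidefinite matrix-valued measure. For $\|x\|_2\le1$,
$$\gamma_s(z+x)+\gamma_s(z-x)=2\gamma_s(z)\,e^{-\|x\|_2^2/(2s)}\cosh(\langle z,x\rangle/s)\ge\gamma_s(z).$$
Hence $H_s(y+x)+H_s(y-x)\succeq H_s(y)$ for all such $x$. By Taylor's formula,
$$u_s(y+x)+u_s(y-x)-2u_s(y)=\int_0^1(1-\theta)\,x^{\top}\big[H_s(y+\theta x)+H_s(y-\theta x)\big]x\,d\theta\ge\tfrac12x^{\top}H_s(y)x.$$
Using the symmetry of $\mu$, we obtain
$$\mathcal Lu_s(y)=\tfrac12\operatorname{tr}(AH_s(y))+\tfrac12\int\big[u_s(y+x)+u_s(y-x)-2u_s(y)\big]\mu(dx)\ge\tfrac14\operatorname{tr}H_s(y)=\tfrac12\partial_su_s(y).$$
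The derivatives of $u_s$ are bounded, so Dynkin's formula shows that $\tau\mapsto\mathrm E\,u_{(3-\tau)/2}(W_\tau)$ is nondecreasing on $[0,1]$. Comparing the endpoints, with $G$ independent of $W$,
$$\sqrt{3/2}\;\mathrm E\|G\|\le\mathrm E\|W+G\|\le\mathrm E\|W\|+\mathrm E\|G\|.$$
The lemma follows since $\sqrt{3/2}-1>1/5$. ∎

In general the shares can be large and rare. We shrink them to fit Lemma 14, and show that the resulting covariance still controls the peak density.

**Lemma 15.** *Let $Y$ be a sum of $m\ge8d$ i.i.d. random vectors, with density at most $M$. Then*
$$\mathrm E\|Y\|\gtrsim g(B)\,(M|B|)^{-1/d}.$$

**Proof.** Assume $\mathrm E\|Y\|<\infty$, so that the shares are integrable. Let $Y'$ be an independent copy of $Y$. Let $X_1,X_2,\dots$ be i.i.d., each distributed as the difference of two independent shares, and let $\nu$ be $m$ times their law. Put
$$\psi(\omega)=\int(1-\cos\langle\omega,x\rangle)\,\nu(dx).$$
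Then $Y-Y'$ is distributed as $X_1+\dots+X_m$, and its characteristic function is $(1-\psi/m)^m\ge0$.

*Choice of covariance.* Fix $a>0$. On positive definite matrices consider the finite function
$$J(S)=a\operatorname{tr}S-\ln\det S+\int\ln(1+x^{\top}Sx)\,\nu(dx).$$
It tends to infinity when an eigenvalue of $S$ tends to $0$ or $\infty$, so it has a minimizer $S$. Setting the gradient to zero gives
$$\Sigma:=S^{-1}=aI+\int\frac{xx^{\top}}{1+x^{\top}Sx}\,\nu(dx),\qquad\text{and hence}\qquad a\operatorname{tr}S+\int\frac{x^{\top}Sx}{1+x^{\top}Sx}\,\nu(dx)=d. \tag{3}$$

*The determinant of $\Sigma$ is large.* Let $\Xi\sim N(0,S)$. Since $1-e^{-u/2}\le2u/(1+u)$ for $u\ge0$, equation (3) gives
$$\mathrm E\big[a\|\Xi\|_2^2+\psi(\Xi)\big]=a\operatorname{tr}S+\int\big(1-e^{-x^{\top}Sx/2}\big)\nu(dx)\le2d.$$
So $\Xi$ lies in $\Omega=\{\omega:a\|\omega\|_2^2+\psi(\omega)\le4d\}$ with probability at least $1/2$. Therefore $|\Omega|\ge\frac12(2\pi)^{d/2}\sqrt{\det S}$.

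On $\Omega$ we have $\psi/m\le1/2$, and hence $(1-\psi/m)^m\ge e^{-2\psi}$. The vector $Y-Y'+\sqrt aG$ has a continuous density bounded by $M$. Fourier inversion at the origin gives
$$M\ge(2\pi)^{-d}\int e^{-a\|\omega\|_2^2/2}\big(1-\psi(\omega)/m\big)^m\,d\omega\ge(2\pi)^{-d}e^{-8d}|\Omega|.$$
Thus $(\det\Sigma)^{1/(2d)}\gtrsim M^{-1/d}$. By the definition of $g(B)$ and scaling,
$$\mathrm E\|\Sigma^{1/2}G\|\gtrsim g(B)(M|B|)^{-1/d}.$$

*The Gaussian is no larger than $Y$.* Let $P\sim\mathrm{Poisson}(m)$, with all variables independent, and put
$$W=\sqrt aG+\sum_{i\le P}\frac{X_i}{\sqrt{1+X_i^{\top}SX_i}}.$$
By (3), $W$ satisfies the assumptions of Lemma 14 with covariance $\Sigma$.

The $X_i$ are symmetric, and their coefficients lie in $[0,1]$ and are unchanged under $X_i\mapsto-X_i$. So the contraction principle lets us drop the coefficients. We then split the sum into $\lceil P/m\rceil$ groups of at most $m$ terms. Each group has expected norm at most $\mathrm E\|Y-Y'\|$, and $\mathrm E\lceil P/m\rceil\le2$. Hence
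$$\mathrm E\|\Sigma^{1/2}G\|\le5\,\mathrm E\|W\|\le5\sqrt a\,\mathrm E\|G\|+20\,\mathrm E\|Y\|.$$
Combine the two bounds on $\mathrm E\|\Sigma^{1/2}G\|$ and let $a\to0$. ∎

### 4.3 Putting Things Together

**Proof of Theorem 3.** Let $Z$ be $\varepsilon$-private for $K$, with finite error. It suffices to construct Massif noise with error $\lesssim\Lambda\operatorname{err}(Z)$, since $\mathrm{OPT}>0$ by Theorem 4. Adding a small Gaussian makes the density of $Z$ continuous and at most doubles its error. After scaling $Z$ and $K$ together, we may assume $\operatorname{err}(Z)=1$. Note that if $K$ satisfies the assumption in (c) or (d), then so does the body $Q$ of Lemma 12.

Suppose first that $\varepsilon\ge2$. Take $Q,\beta,N,D$ from Lemma 12, and put
$$\eta=\beta/8\le(\varepsilon+6)/8\le\varepsilon/2.$$
Lemma 13 and scaling give Massif noise $Y_1$ that is $\eta$-private for $12Q$, with error $\lesssim\Lambda$. We have $\varepsilon-\eta\ge\max\{1,\varepsilon-\beta\}$. So Lemma 11 with $r=1$ gives Massif noise $Y_2$ that is $(\varepsilon-\eta)$-private for $N$, with error $\lesssim1$. By (P1) and (P2), the independent sum $Y_1+Y_2$ is $\varepsilon$-private for $N+12Q\supset K$.

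Now suppose that $\varepsilon<2$. Put $k=\lceil2/\varepsilon\rceil$, so that $2\le k\varepsilon<4$. By (P2), $Z$ is $4$-private for $kK$. Apply Lemma 12 to this body, with $Q=\frac k2K\cap B$. We get $\beta\le10$, and every point of the net has norm at most $400e^4$. So $kK\subset CB$ for a universal $C\ge2$, and therefore $kK\subset CQ$.

Lemma 13 gives Massif noise $Y$ that is $\varepsilon$-private for $Q$, with error $\lesssim\Lambda/\varepsilon$. Then $(C/k)Y$ is $\varepsilon$-private for $K$, with error $\lesssim\Lambda/(k\varepsilon)\le\Lambda$. ∎

**Proof of Theorem 4.** Write $g=g(B)$.

*Lower bounds.* Let $Z$ be $\varepsilon$-private for $K$, with error $r$. Let $f$ be its density and $M=\operatorname{ess\,sup}f$. By (P3) and Fubini's theorem, almost every $x$ satisfies
$$r^p\ge\int_K\|x+v\|^pf(x+v)\,dv\ge e^{-\varepsilon}f(x)\int_K\|x+v\|^p\,dv\ge e^{-\varepsilon}f(x)\int_K\|v\|^p\,dv.$$
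The last step uses convexity and the symmetry of $K$. Hence $r^p\ge M|B|\,t^{d+p}$.

Markov's inequality gives $M|B|(2r)^d\ge1/2$, so $r\gtrsim t$. If $Z$ is a sum of $m\ge8d$ i.i.d. shares, Lemma 15 gives $M|B|\ge(cg/r)^d$ for a universal $c>0$. Then $r\ge(cg)^{d/(d+p)}t$. By Lemma 16 we have $g^{p/(d+p)}\lesssim1$, so $r\gtrsim gt$.

*Upper bounds.* We treat the two cases together, with a body $L$ and a number $\rho$.

- For $\mathrm{OPT}$, put $L=B$ and $\rho=1$.
- For $\mathrm{DIV}$, choose $\Sigma$ with $\det\Sigma=|B|^2$ and $\mathrm E\|\Sigma^{1/2}G\|\le2g$. Put $L=\sqrt d\,\Sigma^{1/2}B_2^d$ and $\rho=g$, where $B_2^d$ is the Euclidean unit ball.

In both cases $|L|\ge|B|$. Also, $L$ is covered by $C_1^d$ translates of $\rho B$ for a universal $C_1\ge1$. In the second case this is Theorem B.4. Put $a=8eC_1$, and choose $C_0\ge a$ so that $C_0\rho\ge25$ always holds. We assume $C_0\rho tB\subset K$.

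Let $N$ be a maximal subset of $K$ for which the bodies $v+atL$ have disjoint interiors. Then $K\subset N+2atL$. The body $atL$ is covered by $C_1^d$ translates of $at\rho B\subset K$, so
$$\#N\le\frac{|K+atL|}{|atL|}\le\Big(\frac{2C_1}{at}\Big)^d\frac{|K|}{|B|}.$$
Let $v_0\in K$ have the largest norm, $\Delta=\|v_0\|\ge25t$. Every point of $\frac34v_0+\frac14K\subset K$ has norm at least $\Delta/2$. Hence $\int_K\|x\|^p\,dx\ge4^{-d}(\Delta/2)^p|K|$, and
$$\sum_{v\in N}(t+\|v\|)^p\le(2\Delta)^p\,\#N\le16\Big(\frac{8C_1}{at}\Big)^d\frac1{|B|}\int_K\|x\|^p\,dx=16\,e^{\varepsilon-d}\,t^p.$$
Since $2\Delta\ge50t$, this chain also shows that $\varepsilon-d\ge1$. Lemma 11 gives Massif noise that is $(\varepsilon-d)$-private for $N$, with error $\lesssim t$.

It remains to add independent noise that is $d$-private for $2atL$ and has error $\lesssim\rho t$. For $L=B$, use the density proportional to $\exp(-d\|x\|/(2at))$. The norm of this noise has a Gamma distribution with shape $d$ and scale $2at/d$, so its error is $\lesssim t$. For the ellipsoid we have $\Gamma(L)\le2g\cdot\sqrt d\,\mathrm E\|G\|_2\le2gd$. So Corollary 10 gives Massif noise with error $\lesssim gt$. ∎

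**Proof of Corollary 5.** The upper bound follows from parts (c) and (d) of Theorem 3. By Lemma 16, it remains to show $\mathrm{DIV}\gtrsim g(B)\,\mathrm{OPT}$ when $K=B$. The density proportional to $e^{-\varepsilon\|x\|}$ shows that $\mathrm{OPT}\lesssim d/\varepsilon$.

Suppose $\varepsilon\le d$, and put $k=\lceil d/\varepsilon\rceil$. Noise that is $\varepsilon$-private for $B$ is $2d$-private for $kB$. Theorem 4, applied with these parameters, gives $\mathrm{DIV}\gtrsim g(B)k\gtrsim g(B)\,\mathrm{OPT}$.

Suppose $\varepsilon>d$. If $C_0t\le1$, then $\mathrm{OPT}\lesssim t$ by Theorem 4. Otherwise $\mathrm{OPT}\lesssim d/\varepsilon\le1\lesssim t$. In both cases $\mathrm{DIV}\gtrsim g(B)t\gtrsim g(B)\,\mathrm{OPT}$. ∎

## 5 Conclusion

Independent noise shares can match any central mechanism for a vector sum to within a logarithmic factor, under pure differential privacy, in every norm and at every privacy level. Some loss is necessary, because divisible noise is never much smaller than a Gaussian of comparable peak density. In the low privacy regime this is the only loss, up to constants.

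Two questions remain open. Is the price $O(\sqrt{\log d})$ for all $K$, all norms and all $\varepsilon$? Is it $O(1)$ for Euclidean error? The extra factor in our bounds enters through (2). We avoid it for unconditional bodies because the coordinate axes tell us where to place the ridges.

## Appendix A. Applications

**Secure aggregation with dropouts.** Calibrate the shares to a lower bound $n$ on the number of honest users who contribute. By (P1), any further shares preserve privacy. If at most $2n$ users contribute shares, the error at most doubles. Indeed, by symmetry and Jensen's inequality it is at most the error of $2n$ shares, which add up to two copies of the noise.

**Making a Gaussian mechanism pure.** Suppose that a user can change the query only by one of $\pm v_1,\dots,\pm v_k$, as for linear queries on a universe of size $k$. A Gaussian mechanism for this query is given by a matrix $\Sigma$ with $v_j^{\top}\Sigma^{-1}v_j\le1$ for all $j$. Apply Lemma 2 with $u_j=v_j$ and covariance $16\ln(k+2)\Sigma$. The result is explicit, infinitely divisible, $\varepsilon$-differentially private noise with error
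$$\lesssim\frac{\sqrt{\ln(k+2)}}{\varepsilon}\;\mathrm E\|\Sigma^{1/2}G\|$$
in every norm simultaneously. Sampling it requires only Gaussian, Poisson and Laplace variables. For the $\pm1$ queries in the introduction, $\Sigma=dI$ gives Euclidean error $O(d\sqrt{\log d}/\varepsilon)$, which matches the central bound.

## Appendix B. Basic Definitions

### B.1 Probability Distributions and Privacy

A distribution is *infinitely divisible* if, for every $n$, it is the law of a sum of $n$ i.i.d. random vectors, called *shares*. The Laplace distribution of scale $b$ has density $e^{-|x|/b}/(2b)$. The following facts are consequences of (1).

- **(P1)** Adding an independent vector preserves $\varepsilon$-privacy for $T$.
- **(P2)** If $Z$ is $\varepsilon_1$-private for $T_1$ and $\varepsilon_2$-private for $T_2$, then it is $(\varepsilon_1+\varepsilon_2)$-private for $T_1+T_2$.
- **(P3)** If $Z$ is $\varepsilon$-private for $K$, then it has a bounded density $f$, and for each $v\in K$ we have $f(x+v)\ge e^{-\varepsilon}f(x)$ for almost every $x$. The density exists because averaging (1) over $v\in K$ gives $\Pr[Z\in A]\le e^{\varepsilon}|A|/|K|$.

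We use two standard facts from Ledoux and Talagrand (1991). First, a centered Gaussian vector $X$ satisfies $(\mathrm E\|X\|^2)^{1/2}\lesssim\mathrm E\|X\|$. Second, the *contraction principle* says that $\mathrm E\|\sum_is_ic_ix_i\|\le\mathrm E\|\sum_is_ix_i\|$ for independent uniform signs $s_i$, fixed vectors $x_i$ and $|c_i|\le1$. We also use the standard estimates
$$\mathrm E\|G\|_q\asymp d^{1/q}\sqrt{\min\{q,\ln(d+1)\}},\qquad|B_q^d|^{1/d}\asymp d^{-1/q}, \tag{4}$$
where $B_q^d$ is the unit ball of $\ell_q^d$.

### B.2 Convex Geometry

For a measurable set $E$, the perimeter $\operatorname{Per}_Q(E)$ is the total variation $\int h_Q(\nabla1_E)$. The functional $\phi\mapsto\int h_Q(\nabla\phi)$ is lower semicontinuous in $L^1$. For a convex body $D$, the perimeter equals $\int_{\partial D}h_Q(\mathbf n)$, which is the derivative of $|D+\tau Q|$ at $\tau=0$.

**Theorem B.1** (Talagrand, 1987; see also Talagrand, 2021, Chapter 2). *Every symmetric convex body $T$ lies in the closed convex hull of vectors $\pm a_1,\pm a_2,\dots$ with $\|a_j\|_2\sqrt{\ln(j+2)}\lesssim\mathrm E\,h_T(G)$.*

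**Theorem B.2** (Kawohl and Novaga, 2008; Caselles et al., 2008; see Della Pietra et al., 2017, Theorem 3.2). *Let $\Omega$ be a bounded convex domain and $Q$ a symmetric convex body. There is a convex body $D\subset\overline\Omega$ such that*
$$\frac{\operatorname{Per}_Q(D)}{|D|}\le2\,\frac{\operatorname{Per}_Q(E)}{|E|}\qquad\text{for every }E\subset\Omega\text{ of positive volume}.$$

The cited result gives a convex exact minimizer when $Q$ is smooth and strongly convex. The factor 2 lets us replace a general $Q$ by such a body lying between $Q$ and $2Q$. For $d=1$ take $D=\overline\Omega$.

**Theorem B.3** (see Bizeul, 2026, Theorem 1.2). *There is $\alpha\asymp\sqrt{\ln(d+1)}$ such that every centered log-concave vector $X$ in $\mathbb R^d$ with identity covariance satisfies, for every norm,*
$$\alpha^{-1}\,\mathrm E\|G\|\le\mathrm E\|X\|\le\alpha\,\mathrm E\|G\|.$$

The right inequality is due to Eldan and Lehec (2014) and the left to Bizeul and Klartag (2025). This form uses the third-moment bound of Letwin (2026), which builds on Chen and Klartag (2026). The uniform distribution on a convex body is log-concave.

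**Theorem B.4** (dual Sudakov inequality; Pajor and Tomczak-Jaegermann, 1986). *For $u>0$, the ellipsoid $\Sigma^{1/2}B_2^d$ is covered by $\exp\big(C(\mathrm E\|\Sigma^{1/2}G\|/u)^2\big)$ translates of $uB$, where $C$ is universal.*

## Appendix C. Omitted Proofs for Technical Results

### C.1 Proof of Lemma 9

Let $\varphi$ be the $N(0,\sigma^2)$ density and let $\ell(x)=e^{-|x|/4}/8$. Then
$$f=e^{-\lambda}(\varphi+r),\qquad\text{where}\qquad r=\sum_{k\ge1}\frac{\lambda^k}{k!}\,\varphi*\ell^{*k}.$$
Every term of $r$ is a convolution with $\ell$, so $|r'|\le r/4$. It suffices to show $|\varphi'|\le\varphi+\frac34r$, and by symmetry we may take $x\ge0$.

For $x\le\sigma^2$ we have $|\varphi'(x)|=(x/\sigma^2)\varphi(x)\le\varphi(x)$. For $x>\sigma^2$,
$$r(x)\ge\lambda\,\mathrm E\,\ell(x-\zeta)\ge\frac\lambda8e^{-x/4}\Pr[0\le\zeta\le2x]\ge\frac\lambda{18}e^{-x/4}.$$
In this range $x^2/(2\sigma^2)\ge x/2$, and $xe^{-x/4}$ is decreasing. Using $\sigma\ge4$,
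$$|\varphi'(x)|\le\frac{x\,e^{-x/2}}{\sqrt{2\pi}\,\sigma^3}\le\frac{e^{-\sigma^2/4}}{\sqrt{2\pi}\,\sigma}\,e^{-x/4}\le\frac{e^{-2}}{10}\,\lambda e^{-x/4}\le\frac34r(x).$$
So $|(\ln f)'|\le1$, which gives $f(x+s)\le e^{|s|}f(x)$. ∎

### C.2 The Quantity $g(B)$

The upper bound in the next lemma is known (Bizeul, 2026; Paouris and Pathak, 2026). We include the short derivation.

**Lemma 16.** *For every norm, $1\lesssim g(B)\lesssim\sqrt{\ln(d+1)}$. Moreover, $g(B_q^d)\asymp\sqrt{\min\{q,\ln(d+1)\}}$.*

**Proof.** If $\det\Sigma=|B|^2$, then $\Sigma^{1/2}G$ has density at most $1/|B|$. If its expected norm is $r$, Markov's inequality gives $(2r)^d\ge1/2$. So $g(B)\ge1/4$.

For the upper bound, let $\Sigma$ be the covariance of the uniform distribution on $B$. Gaussians maximize entropy for a given covariance, so $|B|\le(2\pi e)^{d/2}\sqrt{\det\Sigma}$. Theorem B.3 gives $\mathrm E\|\Sigma^{1/2}G\|\le\alpha$. Rescaling $\Sigma$ gives $g(B)\le\sqrt{2\pi e}\,\alpha$.

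For $\ell_q$, the map $T\mapsto\mathrm E\|TG\|_q$ is convex and invariant under conjugation by signed permutation matrices. Averaging a positive definite $T$ over these conjugations gives $(\operatorname{tr}T/d)I$, and $\operatorname{tr}T/d\ge(\det T)^{1/d}$. Hence $g(B_q^d)=|B_q^d|^{1/d}\,\mathrm E\|G\|_q$, and (4) applies. ∎

### C.3 From Central Mechanisms to Additive Noise

The following averaging argument is standard; compare Bhaskara et al. (2012).

**Lemma 17.** *Suppose an $\varepsilon$-differentially private mechanism estimates the sum of vectors from $K$ with error at most $r$ on all inputs of all sizes. Then $\mathrm{OPT}\le r$.*

**Proof.** Let $v_1,v_2,\dots$ be dense in $K$. For $c\in\{1,\dots,k+1\}^k$, consider the input with $c_i$ copies of $v_i$, where the $i$-th block is padded with zeros to length $k+1$. Let $Z_c$ be the output on this input minus the true sum.

Let $\mu_k$ be the law of $Z_c$ for uniform $c\in\{1,\dots,k\}^k$. For such $c$ and $i\le k$, the inputs for $c$ and $c+e_i$ are neighbors, and their sums differ by $v_i$. So for every continuous $\phi:\mathbb R^d\to[0,1]$,
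$$\mathrm E\,\phi(Z_c-v_i)\le e^{\varepsilon}\,\mathrm E\,\phi(Z_{c+e_i}).$$
The laws of $c$ and $c+e_i$ are at total variation distance $1/k$. Therefore
$$\int\phi(z-v_i)\,\mu_k(dz)\le e^{\varepsilon}\Big(\int\phi\,d\mu_k+\frac1k\Big).$$
The measures $\mu_k$ have error at most $r$, so a subsequence converges weakly to some $\mu$ with error at most $r$. In the limit, $\int\phi(z-v)\,\mu(dz)\le e^{\varepsilon}\int\phi\,d\mu$ holds for every $v=v_i$, and by dominated convergence for every $v\in K$. Since $K$ is symmetric, $\mu$ is $\varepsilon$-private for $K$. ∎
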